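\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Time-Limited and k-Limited Polling Systems:\\
A Polynomial-Time Matrix-Product Approximation under a Fixed Stability Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a cyclic polling system of $M$ queues, each served according to the
autonomous-server, the time-limited or the $k$-limited discipline. Arrivals are
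Poisson, service times and timers are exponential, and switch-over times are
light-tailed. Al Hanbali, de Haan, Boucherie and van Ommeren obtain the joint
queue-length distribution of such systems by iterating kernel relations in $M$
variables, at a cost that is exponential in $M$. We remove this exponential cost
for systems with bounded per-queue parameters and a fixed, arbitrarily small,
stability margin. First, we prove that $O(\log(M/\eps))$ cycles of the iteration
give total variation error $\eps$, and that the factor $\log M$ is needed. Second,
we prove that the stationary joint distribution at polling instants is, within
$\eps$, a product of $M$ matrices, one for each queue. A deterministic algorithm
computes these matrices in time polynomial in $M$ and $1/\eps$. The degree of the
polynomial depends on the parameter bounds and the margin.
\end{abstract}

\section{Introduction}
\label{sec:intro}

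In a polling system, one server attends a number of queues in turn. If the service
disciplines have the branching property~\cite{resing}, as exhaustive and gated
service do, then the joint queue-length distribution is known explicitly. The
property is lost when a visit is limited. A time-limited visit ends when a timer
expires or the queue is empty. A $k$-limited visit ends when $k$ jobs have been
served or the queue is empty. An autonomous server leaves only when its timer
expires.

For these disciplines, Al Hanbali, de Haan, Boucherie and van
Ommeren~\cite{source} used absorbing Markov chains to express the joint
probability generating function (p.g.f.) at the end of a visit in terms of the one
at its beginning. They obtain the stationary p.g.f.\ by iterating these kernel
relations from the empty system, and give no bound on the number of iterations.
For the disciplines with a timer, the relations were later extended to batch
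arrivals and phase-type service~\cite{batch}, and to general service times and
customer routing~\cite{transient}. All these schemes act on functions of $M$
variables. Hence they inherit the drawback that~\cite{source} points out for the
power series algorithm~\cite{blanc} and for Leung's method~\cite{leung}: the cost
grows exponentially with the number of queues $M$.

Other work avoids this cost by considering two queues~\cite{saxena}, by letting
$M$ tend to infinity~\cite{large}, or by an approximate decomposition into single
queues that is validated by simulation~\cite{vuuren}. Matrix products, also called
tensor trains~\cite{oseledets}, are used as a numerical format for large Markov
chains~\cite{bolten}, and their approximation power has been studied for systems
with nearest-neighbour interaction~\cite{gelss}. In a polling system, however,
each queue interacts with all the others. We know of no deterministic method that
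delivers the joint distribution for limited service to a prescribed accuracy at a
cost polynomial in $M$.

In this paper we give such a method for the polling model of~\cite{source}, with
any mixture of the three disciplines. We assume that the per-queue parameters are
bounded, that the switch-over times are light-tailed, and that the stability
conditions hold with a fixed margin. The margin may be arbitrarily small and the
queues need not be symmetric. Theorem~\ref{thm:iter} shows that the iteration
of~\cite{source} converges at a geometric rate that does not depend on $M$.
Theorem~\ref{thm:main}, our main result, replaces the $M$-variate iteration by
$M$ single-queue computations. It gives
\[
\Pb\big({\bf N}=(x_1,\ldots,x_M)\big)\approx
\mathbf u\,\bA_1(x_1)\cdots\bA_M(x_M)\,\mathbf v
\]
with total error at most $\eps$, in time polynomial in $M$ and $1/\eps$.

The idea is to multiply the deviation of every intervisit time from its mean by a
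parameter $t$. For $t=0$ the queues are independent, and $t=1$ is the polling
system. We show that the queue-length distribution after $O(\log(M/\eps))$ cycles
is analytic in $t$, and polynomially bounded, on a neighbourhood of $[0,1]$ that
does not shrink with $M$. Logarithmically many Taylor coefficients at $t=0$ then
determine its value at $t=1$, and these coefficients are matrix products of
polynomial order.

Several ideas are borrowed. Extrapolation from Taylor coefficients is Barvinok's
interpolation method~\cite{barvinok}. Monotonicity of polling systems goes back to
work such as~\cite{fricker}. The proof of Theorem~\ref{thm:iter} is a path
coupling~\cite{bubley} weighted by a Lyapunov function, in the spirit
of~\cite{hms}; see~\cite{blanchet,banerjee} for dimension-dependent convergence
rates of reflected Brownian motion. The comparison with constant inputs in
Section~\ref{sec:inter} imitates an argument for conservation
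laws~\cite{kruzhkov,crandall}. We prove all the estimates that we use.

Section~\ref{sec:model} contains the model and the two theorems.
Section~\ref{sec:visit} treats a single visit and Section~\ref{sec:iso} a queue in
isolation. Section~\ref{sec:ite} proves Theorem~\ref{thm:iter}.
Section~\ref{sec:inter} bounds the fluctuations of the intervisit times, and
Section~\ref{sec:mp} proves Theorem~\ref{thm:main}. Section~\ref{sec:conc}
discusses the limits of the result.

\section{Model}
\label{sec:model}

The server visits $Q_1,\ldots,Q_M$ cyclically, and a cycle starts when it arrives
at $Q_1$. Queue $Q_i$ has Poisson arrivals with rate $\lambda_i>0$ and exponential
service times with mean $b_i$. A visit to $Q_i$ is followed by a switch-over time
distributed as $C^i$, with mean $c^i\ge0$. The discipline at $Q_i$ is
autonomous-server or time-limited, with an exponential timer of rate $\alpha_i$,
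or it is $k_i$-limited. An interrupted service is resampled at the next visit. All
these random elements are independent.

Let $\cA$ be the set of autonomous-server queues and $\cL$ the set of the other
queues. Put $\rho_i=\lambda_ib_i$ and
\[
\rho=\sum_{i\in\cL}\rho_i,\qquad
s=\sum_{i=1}^Mc^i+\sum_{i\in\cA}\frac1{\alpha_i},\qquad
T=\frac{s}{1-\rho}.
\]
The quantity $T$ plays the role of the mean cycle time. Let $g_i=k_i$ if $Q_i$ is
$k_i$-limited, and $g_i=1/(\alpha_ib_i)$ otherwise. This is the mean number of
services in a visit during which $Q_i$ does not run empty.

\begin{assumption}\label{ass}
For a constant $K\ge2$, with $\delta=1/K$, and for all $i$:
\begin{enumerate}
\item[(a)] $b_i,\alpha_i\in[1/K,K]$ and $k_i\le K$, wherever these are defined;
\item[(b)] $c^i\le K$, $\ \E e^{C^i/K}\le1+Kc^i$, and $\sum_lc^l\ge1/K$;
\item[(c)] $\sum_{l=1}^M\rho_l\le1-\delta$ and $\lambda_iT\le(1-\delta)g_i$.
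\end{enumerate}
\end{assumption}

Part (c) consists of the usual stability conditions (cf.~\cite{fricker}) with
margin $\delta$. A system that satisfies these conditions strictly, and whose
switch-over times have an exponential moment and are not all zero, satisfies
Assumption~\ref{ass} for some $K$. For fixed $K$ the number of queues is
arbitrary, and the total mean switch-over time may be anywhere between a constant
and a multiple of $M$.

Let $P$ be the transition matrix of the queue-length vector over one cycle, and
let $\delta_{\bx}$ be the unit mass at $\bx$. The scheme of~\cite{source} computes
the p.g.f.\ of $\delta_{\bf0}P^n$.

\begin{theorem}\label{thm:iter}
There are $B,\gamma>0$, depending only on $K$, such that under
Assumption~\ref{ass} the matrix $P$ has a unique stationary distribution $\pi$, and
\[
\|\delta_{\bf0}P^n-\pi\|_1\le BMe^{-\gamma n},\qquad n\ge1 .
\]
\end{theorem}

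For the algorithm we take $\lambda_i,b_i,\alpha_i,c^i$ rational. We also suppose
that the $m$-th moment of $C^i$ can be computed to $b$ bits in time polynomial in
$m$, $b$ and the input length. This is the case, for instance, for deterministic
and exponential switch-over times.

\begin{theorem}\label{thm:main}
For every $K\ge2$ there are a constant $B$ and a deterministic algorithm with the
following property. Given a system satisfying Assumption~\ref{ass} and
$\eps\in(0,1)$, the algorithm returns rational square matrices $\bA_i(x)$, for
$1\le i\le M$ and $0\le x\le L$, and rational vectors $\mathbf u,\mathbf v$ such that
\begin{equation}\label{eq:main}
\sum_{\bx\in\{0,1,\ldots\}^M}
\big|\pi(\bx)-\mathbf u\,\bA_1(x_1)\cdots\bA_M(x_M)\,\mathbf v\big|\le\eps ,
\end{equation}
where $\bA_i(x)={\bf0}$ for $x>L$. The matrices have order at most $(2M/\eps)^B$,
and $L\le BM\log^2(2M/\eps)$. The number of bit operations is polynomial in $M$,
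$1/\eps$ and the input length, with a degree that depends on $K$. The same holds
for the stationary distribution at the end of a visit to $Q_M$.
\end{theorem}

By renumbering the queues cyclically, this covers the beginning and the end of a
visit to any queue. In particular, the p.g.f.\ $\beta_1({\bf z})$ of $\pi$
satisfies
\[
\Big|\beta_1({\bf z})-\mathbf u\prod_{i=1}^M
\Big(\sum_{x=0}^Lz_i^x\bA_i(x)\Big)\mathbf v\Big|\le\eps
\qquad\text{whenever all }|z_i|\le1 .
\]
The probability of any event $\{N_1\in E_1,\ldots,N_M\in E_M\}$ is obtained in the
same way, with $M$ matrix-vector multiplications.

We use the following conventions. Assumption~\ref{ass} is in force from now on. A
\emph{constant} depends only on $K$, and \emph{small} means below a positive
constant. The letter $B$ denotes a large constant that may change from line to
line, and ${\bf e}_l$ is the $l$-th unit vector. The assumption gives
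\begin{equation}\label{eq:basic}
\begin{gathered}
\Lambda:=\sum_i\lambda_i\le K,\qquad K^{-2}\le g_i\le K^2,\qquad \lambda_iT\le K^2,\\
1/K\le s\le T\le Ks\le2K^2M .
\end{gathered}
\end{equation}
For $|\theta|\le1/K$ and $x\ge0$ we have
$e^{\theta x}-1-\theta x\le(K\theta)^2(e^{x/K}-1)$. Therefore, for small $|\theta|$,
\begin{equation}\label{eq:switch}
\log\E e^{\theta(C^i-c^i)}\le Bc^i\theta^2 .
\end{equation}
The same bound holds for a timer, with $1/\alpha_i$ in place of $c^i$.

\section{A server visit}
\label{sec:visit}

Consider a visit to $Q_i$ that starts at time $0$. Let $A(t)$ count the arrivals
to $Q_i$, let $S(t)$ be a Poisson process of potential service completions with
rate $1/b_i$, and put $Y=A-S$. Let $\Gamma$ be the timer or, under the
$k_i$-limited discipline, the $k_i$-th epoch of $S$. Then $\E S(\Gamma)=g_i$ and
$\E\Gamma=g_ib_i$. The variables $\Gamma$, $A(\Gamma)$ and $S(\Gamma)$ have
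exponential moments of small order bounded by a constant. By an \emph{event} of
the visit we mean an epoch of $A$, an epoch of $S$, or the expiry of the timer.

A visit that finds $a$ jobs has a duration $V(a)$ and leaves $X(a)$ jobs in $Q_i$.
For $i\in\cL$,
\[
V(a)=\min\big\{\Gamma,\ \inf\{t\ge0:a+Y(t)=0\}\big\},\qquad X(a)=a+Y(V(a)).
\]
For $i\in\cA$,
\[
V(a)=\Gamma,\qquad X(a)=Y(\Gamma)+\max\Big\{a,\ -\min_{t\le\Gamma}Y(t)\Big\}.
\]
We always couple visits by using the same $A,S,\Gamma$. Then $V(a)$ and $X(a)$ are
nondecreasing in $a$. Indeed, for $i\in\cL$, if $V(a)<V(a+1)$ then $X(a)=0$, and
otherwise $X(a+1)=X(a)+1$. The other queues only receive arrivals during the
visit. So every visit and every switch-over acts monotonically on the
queue-length vector.

At least $\min\{a,S(\Gamma)\}$ jobs are served in the visit. Put $\ell_i=k_i$ for
a $k_i$-limited queue. For the other queues let $\ell_i$ be a sufficiently large
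integer constant. In all cases we then have
\begin{equation}\label{eq:ell}
\E\min\{\ell_i,S(\Gamma)\}\ge(1-\delta^2/4)g_i .
\end{equation}

Finally, let $\psi_i(z)=(1-1/z)/b_i-\lambda_i(z-1)$ for $z\ge1$. The process
$z^{Y(t)}e^{\psi_i(z)t}$ is a positive martingale. Optional stopping between
$V(a')$ and $V(a)$ gives, for $i\in\cL$ and $a\ge a'$,
\begin{equation}\label{eq:mart}
\E\Big[z^{X(a)-X(a')}e^{\psi_i(z)(V(a)-V(a'))}\Big]\le z^{a-a'} .
\end{equation}

\section{Isolated queues}
\label{sec:iso}

Put $\bar V_i=\rho_iT$ for $i\in\cL$ and $\bar V_i=1/\alpha_i$ for $i\in\cA$, so
that $T=\sum_i(\bar V_i+c^i)$. The nominal intervisit time of $Q_i$, and its part
that remains until the end of the cycle, are
\[
\bar\tau_i=T-\bar V_i,\qquad
\bar\tau_i'=c^i+\sum_{l>i}(\bar V_l+c^l)\le\bar\tau_i .
\]
We have $\bar\tau_i\ge T/B$. For $i\in\cL$ this follows from $\rho_i\le1-\delta$,
and for $i\in\cA$ from $\bar V_i\le K\le K^2\bar\tau_i$.

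The \emph{isolated queue $Q_i$ at level $\zeta$} alternates between visits and
server absences of the fixed length $(1+\zeta)\bar\tau_i$. Let $R$ be the least
nonnegative integer with $4^R\ge T$. We use the level $0$ and the levels
\[
\cZ=\{\pm\zeta_r:0\le r\le R\},\qquad\zeta_r=2^{-r}\delta/2 .
\]
Note that $1/B\le\zeta_R^2T\le1$ and $\sum_{\zeta\in\cZ}|\zeta|\le1$.

All levels use the same visit variables. They also use the same Poisson process in
each absence, each level reading it up to time $(1+\zeta)\bar\tau_i$. Let
$V^\zeta_{ij}$ be the duration of the $j$-th visit and $X^\zeta_{ij}$ the number
of jobs that it leaves behind. The vectors $(X^\zeta_{ij})_\zeta$ form a Markov
chain on the vectors that are nondecreasing in $\zeta$. We call $\zeta_0$ the top
level.

\begin{lemma}\label{lem:iso}
There are constants $u_0>0$ and $q<1$ with the following properties.
\begin{enumerate}
\item[(i)] The chain has a stationary law $\nu$. Started empty, it is within
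$Bq^j$ of $\nu$ in $\ell_1$ after $j$ visits. In stationarity, the number $a$ of
jobs found by a visit at the top level satisfies
$\E[e^{u_0a};a>0]\le B\lambda_iT$.
\item[(ii)] For $i\in\cL$, in stationarity, $\E V^\zeta_{ij}=(1+\zeta)\bar V_i$.
\item[(iii)] For $i\in\cL$, in stationarity, if the numbers
$\theta_j=\sum_{\zeta}|\theta_{j\zeta}|$ are small, then
\[
\log\E\exp\Big(\sum_{j=1}^n\sum_{\zeta\in\cZ}
\theta_{j\zeta}\big(V^\zeta_{ij}-\E V^\zeta_{ij}\big)\Big)
\le B\bar V_i\sum_{j=1}^n\theta_j^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $X_j$ be the top coordinate and let $X_0=x$. Let $A^*$ be the number of
arrivals during the top-level absence and the following interval $[0,\Gamma]$.
For $i\in\cL$,
\[
\E A^*=(1+\delta/2)(1-\rho_i)\lambda_iT+\rho_ig_i\le(1-\delta^2/2)g_i .
\]
For $i\in\cA$, $\E A^*\le(1+\delta/2)\lambda_iT\le(1-\delta/2)g_i$.

If $x\ge\ell_i$, then $X_1-x\le A^*-\min\{\ell_i,S(\Gamma)\}$. By~\eqref{eq:ell}
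the right side has mean at most $-\delta^2g_i/4$, and it has a bounded exponential
moment. If $x<\ell_i$, then $X_1=0$ with probability at least $1/B$. For this it
suffices that the absence brings no arrival, that the first $x$ events are
services and, if $i\in\cA$, that the next event is the timer. Moreover
$X_1-x\le A^*$. In both cases we obtain, for a small $u_0$ and some $q<1$,
\begin{equation}\label{eq:killed}
\E_x\big[e^{u_0X_1};X_1>0\big]\le qe^{u_0x}.
\end{equation}

Let $\Pi$ be the transition matrix of the chain. For a signed measure $m$ put
$\|m\|=\int e^{u_0X}\,d|m|$, where $X$ is the top coordinate. A copy of the chain
started empty coincides with a copy started anywhere else once the top coordinate
of the latter is zero. Hence~\eqref{eq:killed} gives
\begin{equation}\label{eq:contr}
\|m\Pi^j\|\le2q^j\|m\|\qquad\text{if $m$ has total mass zero.}
\end{equation}
This gives the existence of $\nu$, the rate of convergence, and $\|\nu\|\le B$.

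In stationarity, $h=\E[e^{u_0X};X>0]$ satisfies
$h\le qh+\E[e^{u_0A^*};A^*>0]\le qh+B\lambda_iT$. So $h\le B\lambda_iT$. Adding
the Poisson arrivals of one absence preserves a bound of this form.

(ii) The mean change of the queue length over an absence and a visit is zero. So
$\lambda_i(1+\zeta)\bar\tau_i+(\lambda_i-1/b_i)\E V^\zeta_{ij}=0$, where
$\bar\tau_i=(1-\rho_i)T$.

(iii) Write $\bar a=\lambda_iT$. Let $\Pi_j=\Pi+E_j$ be the matrix obtained by
weighting a transition with $\exp(\sum_\zeta\theta_{j\zeta}V^\zeta)$. All
$V^\zeta$ are at most $\Gamma$, and they all vanish if the top level is found
empty. By (i), therefore,
\begin{gather*}
\|mE_j\|\le B\theta_j\|m\|,\qquad\|\nu E_j\|\le B\bar a\theta_j,\\
\nu E_j\ind\le\sum_\zeta\theta_{j\zeta}\E V^\zeta_{ij}+B\bar a\theta_j^2 .
\end{gather*}
Define $m_0=\nu$, $z_j=m_{j-1}\Pi_j\ind$ and $m_j=m_{j-1}\Pi_j/z_j$. Suppose that
$\|m_{l}-\nu\|\le\bar a$ for all $l<j$. For $l\le j$ we then have
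$\|m_{l-1}E_l\|\le B\bar a\theta_l$ and $|z_l-1|\le B\bar a\theta_l\le1/2$. So
$m_l-m_{l-1}\Pi$ has mass zero and norm at most $B\bar a\theta_l$.
By~\eqref{eq:contr},
\[
\|m_j-\nu\|\le B\bar a\sum_{l\le j}q^{j-l}\theta_l\le\bar a ,
\]
where the last step uses that the $\theta_l$ are small. By induction these bounds
hold for all $j$.

The uncentred moment generating function equals $\prod_jz_j$, and
\[
\log z_j\le m_{j-1}E_j\ind\le\sum_\zeta\theta_{j\zeta}\E V^\zeta_{ij}
+B\bar a\theta_j^2+B\bar a\,\theta_j\sum_{l<j}q^{j-1-l}\theta_l .
\]
Sum over $j$, and use $2\theta_j\theta_l\le\theta_j^2+\theta_l^2$ and
$\bar a\le K\bar V_i$.
\end{proof}

We denote by $\nu_i$ the stationary law of $X^0_{ij}$. We denote by $\mu_0$ the
product measure whose $i$-th factor is the convolution of $\nu_i$ with the Poisson
distribution of mean $\lambda_i\bar\tau_i'$.

\section{Iterative scheme}
\label{sec:ite}

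In this section we prove Theorem~\ref{thm:iter} by bounding the influence of one
extra job. Define the workload $W(\bx)=\sum_{i\in\cL}b_ix_i$, put
$\omega=(1-\delta/2)/s$, and let
\[
H_0(\bx)=e^{\theta\omega W(\bx)},\qquad
H_l(\bx)=e^{\theta x_l/g_l}H_0(\bx),\quad l=1,\ldots,M .
\]

\begin{lemma}\label{lem:drift}
Let $\theta>0$ be small. Start in state $\bx$ at the beginning of a visit or a
switch-over. Let ${\bf N}$ be the state after a given number of consecutive visits
and switch-overs that make up at most one cycle. Then
$\E H_l({\bf N})\le e^\theta H_l(\bx)$ for $1\le l\le M$. If they make up a full
cycle and $x_l\ge\ell_l$, then $\E H_l({\bf N})\le e^{-\theta\delta/8}H_l(\bx)$.
\end{lemma}

\begin{proof}
Let $h(t)$ be $\theta/g_l$ times the number of arrivals to $Q_l$ up to time $t$,
plus $\theta\omega$ times the change of $W$. The jumps of $h$ are at most $B\theta$
in size. Since $\lambda_l/g_l\le(1-\delta)(1-\rho)/s$ and $1-\rho\ge\delta$, we have
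$\lambda_l/g_l+\omega\rho\le\omega(1-\delta^2/2)$. So the arrivals make $e^h$ grow
at a relative rate of at most $\theta\omega(1-\delta^2/2)(1+B\theta)$. During a
visit to a queue $i\in\cL$, the services contribute the relative rate
\[
(e^{-\theta\omega b_i}-1)/b_i\le-\theta\omega(1-B\theta).
\]
Hence $e^h$ is a supermartingale during such visits. During switch-overs and
autonomous visits its relative growth rate is at most $\theta\omega$.
By~\eqref{eq:switch}, the final value of $h$ satisfies
\begin{equation}\label{eq:h}
\E e^h\le e^{\theta\omega s(1+B\theta)}\le e^{\theta(1-\delta/2)+B\theta^2}.
\end{equation}
Since $H_l({\bf N})\le H_l(\bx)e^h$, this proves the first claim.

For a full cycle with $x_l\ge\ell_l$ we have
$H_l({\bf N})\le H_l(\bx)\,e^he^{-\theta\min\{\ell_l,S(\Gamma)\}/g_l}$, where
$S,\Gamma$ belong to the visit to $Q_l$. Apply the Cauchy--Schwarz inequality,
\eqref{eq:h} with $2\theta$, and~\eqref{eq:ell}. The mean of the product of the
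last two factors is at most
$\exp(\theta(1-\delta/2)-\theta(1-\delta^2/4)+B\theta^2)\le e^{-\theta\delta/8}$.
\end{proof}

Fix a small $\theta$ such that Lemma~\ref{lem:drift} also holds for $2\theta$, and
put $\gamma_0=\theta\delta/16$. Over a full cycle and from any state,
$\E H_l({\bf N})\le e^{-2\gamma_0}H_l(\bx)+BH_0(\bx)$. Define
\[
\Phi_i=H_i+\eta_0\sum_{l=1}^M\lambda_lH_l,\qquad i=1,\ldots,M .
\]
Since $H_0\le H_i$ and $\Lambda\le K$, we can fix a small $\eta_0>0$ such that,
over a full cycle,
\begin{equation}\label{eq:Phi}
\E\Phi_i({\bf N})\le e^{-\gamma_0}\Phi_i(\bx)\qquad\text{if }x_i\ge\ell_i .
\end{equation}
We also have $\sum_l\lambda_l\Phi_l\le B\Phi_i$ for every $i$. For $x_l\ge1$ write
$\nabla_lf(\bx)=f(\bx)-f(\bx-{\bf e}_l)$.

\begin{lemma}\label{lem:grad}
There is a constant $\gamma>0$ such that
$|\nabla_lP^nf(\bx)|\le Be^{-\gamma n}\Phi_l(\bx)$ for all $n\ge1$ and all $f$ with
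$|f|\le1$.
\end{lemma}

\begin{proof}
Couple two visits to $Q_i$ that start in $\bx-{\bf e}_i$ and in $\bx$. Let
$\by\le\by'$ be the states at their ends and $V\le V'$ their durations. Let
$\Psi_l(\by)$ be the mean of $\Phi_l$ at the next arrival of the server at $Q_l$,
given that the visit to $Q_i$ ends in state $\by$. The function $\Psi_l$ is
nondecreasing, and $1\le\Psi_l\le e^\theta\Phi_l$. Put
\[
J_0=\E\sum_l\frac{b_l}{b_i}(y_l'-y_l),\qquad
J_1=\E\sum_l\frac{b_l}{b_i}(y_l'-y_l)\Psi_l(\by').
\]

\emph{Bound on $J_1$.} If $Q_i$ has a timer, let
$\mathcal R=\{S(\Gamma)\ge x_i-1\}$. If $Q_i$ is $k_i$-limited, let $\mathcal R$ be
empty when $x_i>k_i$ and the whole sample space otherwise. Outside $\mathcal R$ we
have $\by'-\by={\bf e}_i$. Let ${\bf a}=(a_1,\ldots,a_M)$ count the arrivals in
$[0,\Gamma]$. Then
\[
\by'\le\bx+{\bf a},\qquad\by'-\by\le{\bf e}_i+\ind_{\mathcal R}\,{\bf a}.
\]
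Given $S$ and $\Gamma$, the $a_l$ are independent Poisson variables with means
$\lambda_l\Gamma$. So the conditional mean of $a_l\Phi_l(\bx+{\bf a})$ is at most
$B\lambda_l\Gamma e^{B\theta\Gamma}\Phi_l(\bx)$. The constant in the exponent does
not depend on $\theta$, so we may assume that $\Gamma e^{B\theta\Gamma}$ has a
bounded second moment. Summing over $l$ gives
\[
J_1\le\E\Psi_i(\by')+B\,\Pb(\mathcal R)^{1/2}\,\Phi_i(\bx).
\]
The first term is the mean of $\Phi_i$ after a full cycle started in $\bx$. Thus
$J_1\le B\Phi_i(\bx)$ always. By~\eqref{eq:Phi},
\[
J_1\le e^{-\gamma_0/2}\Phi_i(\bx)\qquad\text{if }x_i>\ell_i' ,
\]
where $\ell_i'=k_i$ for a $k_i$-limited queue and $\ell_i'$ is a large constant
otherwise.

\emph{Bound on $J_0$.} For $i\in\cL$, Wald's identity gives
\[
J_0=1-\Big(1-\sum_l\rho_l\Big)\E(V'-V)/b_i .
\]
If $x_i\le\ell_i'$, then with probability at least $1/B$ the first $x_i-1$ events
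are services. In that case the longer visit continues until at least the next
event, so $\E(V'-V)\ge1/B$. For $i\in\cA$ we have
$\by'-\by\in\{{\bf0},{\bf e}_i\}$, and the difference is ${\bf0}$ if the first $x_i$
events are services. In all cases $J_0\le1$, and $J_0\le1-1/B$ if $x_i\le\ell_i'$.

Combining the two bounds, we find small constants $p\in(0,1)$ and $\gamma>0$ such
that for all $\bx$ with $x_i\ge1$,
\begin{equation}\label{eq:holder}
J_0^{1-p}J_1^p\le e^{-\gamma}\Phi_i(\bx)^p .
\end{equation}

\emph{Induction.} Number the visits in $n$ cycles as $m=1,\ldots,nM$. Let
$\varphi_m(\bx)$ be the mean of $f$ at the end of cycle $n$, given state $\bx$ at
the beginning of visit $m$. Let $\varphi_m^+$ be the same mean, given the state at
the end of visit $m$. Put $\epsilon_m=2Ke^{-\gamma(nM-m)/M}$. We claim that if
visit $m$ is to $Q_i$, then
\begin{equation}\label{eq:claim}
|\nabla_i\varphi_m(\bx)|\le\epsilon_mb_i\Phi_i(\bx)^p .
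\end{equation}
Assume this for all later visits. An extra job in $Q_l$ has no effect before the
next visit to $Q_l$, whose number is at most $m+M$. By Jensen's inequality,
\[
|\nabla_l\varphi_m^+(\by)|\le e^\gamma\epsilon_mb_l\Psi_l(\by)^p .
\]
If no visit to $Q_l$ is left, this bound holds as well, because its right side is
then at least $2$. Now go from $\by'$ down to $\by$ one job at a time. The
monotonicity of $\Psi_l$ and H\"older's inequality give
\[
|\nabla_i\varphi_m(\bx)|
\le e^\gamma\epsilon_m\,\E\sum_lb_l(y_l'-y_l)\Psi_l(\by')^p
\le e^\gamma\epsilon_mb_iJ_0^{1-p}J_1^p .
\]
By~\eqref{eq:holder} this proves~\eqref{eq:claim}.

Finally, $\nabla_lP^nf(\bx)$ is the mean of $\nabla_l\varphi_l$ at the beginning of
the first visit to $Q_l$. Use~\eqref{eq:claim}, $\Phi_l^p\le\Phi_l$ and
Lemma~\ref{lem:drift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iter}]
By Lemma~\ref{lem:grad} and $x_l\le BH_l(\bx)$,
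\begin{align*}
\|\delta_\bx P^n-\delta_{\bf0}P^n\|_1
&\le Be^{-\gamma n}\sum_lx_l\Phi_l(\bx)\\
&\le Be^{-\gamma n}\sum_l\Big(H_l(\bx)^2+\sum_m\lambda_mH_m(\bx)^2\Big).
\end{align*}
So every initial law $\mu$ satisfies
\begin{equation}\label{eq:anymu}
\|\mu P^n-\delta_{\bf0}P^n\|_1\le BMe^{-\gamma n}\max_l\mu(H_l^2).
\end{equation}
For $\mu=\delta_{\bf0}P$ the maximum is at most $e^{2\theta}$, by
Lemma~\ref{lem:drift}. Hence $\delta_{\bf0}P^n$ converges in $\ell_1$, at the stated
rate, to a stationary law $\pi$. Every $\delta_\bx P^n$ has the same limit, so $\pi$
is unique.
\end{proof}

We also need the convergence from $\mu_0$. By Lemma~\ref{lem:iso}(i) and
convexity, $\mu_0(e^{ux_i})\le1+Bu\lambda_iT$ for $0\le u\le u_0$. We have
$H_l^2=\prod_ie^{u_ix_i}$ with
$u_i=2\theta(\ind_{\{i=l\}}/g_l+\omega b_i\ind_{\{i\in\cL\}})$, and $u_i\le u_0$
because $\theta$ is small. Since
$\sum_iu_i\lambda_iT\le2\theta(1+\omega\rho T)\le B$, we get $\mu_0(H_l^2)\le B$.
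Thus~\eqref{eq:anymu} gives
\begin{equation}\label{eq:mu0}
\|\mu_0P^n-\pi\|_1\le BMe^{-\gamma n}.
\end{equation}

\begin{remark}
The order $\log M$ for the number of iterations cannot be improved. Take
$1$-limited queues with $b_i=1$, $C^i\equiv1$ and $\lambda_i=1/(4M)$, so that
Assumption~\ref{ass} holds with $K=2$. Let $m=\lfloor\frac18\log M\rfloor$ and let
$M\to\infty$.

During the switch-overs of a cycle, each queue receives at least two jobs with
probability greater than $e^{-4}$, independently over queues and cycles. It loses
at most one job per cycle. So under $\pi$ some queue holds at least $m$ jobs, with
probability tending to one.

On the other hand, let $1\le n\le e^{-17}m$. With probability tending to one, $n$
cycles last at most $3nM$. In that time a given queue receives $m$ or more jobs
with probability at most $(en/m)^m=O(M^{-2})$. Hence
$\|\delta_{\bf0}P^n-\pi\|_1\to2$.
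\end{remark}

\section{Intervisit times}
\label{sec:inter}

Fix a number of cycles $n\ge1$. Let $V_{ij}$ and $C_{ij}$ be the durations of the
visit to $Q_i$ in cycle $j$ and of the switch-over after it. Put
\[
\tilde V_{ij}=V_{ij}-\bar V_i,\qquad\tilde C_{ij}=C_{ij}-c^i,\qquad
U_{ij}=\tilde V_{ij}+\tilde C_{ij}
\]
for $1\le j\le n$, and let these quantities be zero for other $j$. For
$1\le j\le n+1$, define
\begin{equation}\label{eq:Delta}
\Delta_{ij}=\tilde C_{i,j-1}+\sum_{l>i}U_{l,j-1}+\sum_{l<i}U_{lj},\qquad
\tau_{ij}=\bar\tau_{ij}+\Delta_{ij}\ge0 ,
\end{equation}
where $\bar\tau_{ij}=\bar\tau_i$ for $j\le n$ and $\bar\tau_{i,n+1}=\bar\tau_i'$.

Thus $\tau_{ij}$ is the length of the period between the visits to $Q_i$ in cycles
$j-1$ and $j$. We call this period \emph{window} $(i,j)$. The durations in cycle
$0$ are replaced by their nominal values, and the last window is cut off at the end
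of cycle $n$. A window with $\bar\tau_{ij}=0$ has length zero almost surely and is
omitted throughout.

For $t\in[0,1]$ we define \emph{system $t$} as follows. Draw independent $X_{i0}$
with laws $\nu_i$. Then treat the visits in their cyclic order. For the visit to
$Q_i$ in cycle $j$, draw a Poisson variable $a_{ij}$ with mean
$\lambda_i\sigma_{ij}(t)$, where
\[
\sigma_{ij}(t)=\bar\tau_{ij}+t\Delta_{ij}.
\]
This mean depends only on earlier visits and switch-overs. The visit finds
$X_{i,j-1}+a_{ij}$ jobs, produces $V_{ij}$ and $X_{ij}$ as in
Section~\ref{sec:visit}, and is followed by $C_{ij}$. At the end, draw the
$a_{i,n+1}$ in the same way and put $N_i=X_{in}+a_{i,n+1}$.

We write $\E_t$ for expectation in system $t$. In system $0$ the queues are
independent. In system $1$ the vector ${\bf N}$ has law $\mu_0P^n$, since arrivals
to a queue have no effect before the next visit to that queue.

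The next lemma is the central estimate. Its bound grows exponentially in $n$, but
only linearly in $M$.

\begin{lemma}\label{lem:chi}
Let
$\chi=\sum_{i=1}^M\sum_{j=1}^{n+1}\lambda_i\Delta_{ij}^2/(\tau_{ij}+\bar\tau_{ij})$.
There is a constant $\eta>0$ such that $\E_te^{\eta\chi}\le B^nM$ for all
$t\in[0,1]$.
\end{lemma}

\begin{proof}
We couple system $t$ with the stationary isolated queues of Section~\ref{sec:iso},
taken independent for different $i$. We set $X_{i0}=X^0_{i0}$, use the same visit
variables, and obtain $a_{ij}$, $j\le n$, by reading the Poisson process of the
$j$-th absence up to time $\sigma_{ij}(t)$. For $\zeta\in\cZ$, the symbol $\pm$
stands for the sign of $\zeta$.

Let $\xi^\zeta_{ij}$ be the expression~\eqref{eq:Delta} for $\Delta_{ij}$, with
each $\tilde V_{lj'}$, $1\le j'\le n$, replaced by
$V^\zeta_{lj'}-\E V^\zeta_{lj'}$. Define
\begin{align*}
D^\zeta_i&=\sum_{j=1}^n\big(\pm(V_{ij}-V^\zeta_{ij})\big)^+,&
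D^\zeta&=\sum_{i\in\cL}D^\zeta_i,\\
Z^\zeta_i&=\sum_{j=1}^{n+1}\big(\pm\xi^\zeta_{ij}-\delta|\zeta|\bar\tau_{ij}\big)^+,&
Z_i&=\sum_{\zeta\in\cZ}|\zeta|Z^\zeta_i .
\end{align*}

\emph{Step 1: pathwise bounds.} Autonomous visits have the same duration in all
the coupled systems. So, by Lemma~\ref{lem:iso}(ii),
\[
\Delta_{ij}-\xi^\zeta_{ij}=\sum\big(V_{lj'}-V^\zeta_{lj'}+\zeta\bar V_l\big),
\]
where the sum is over the visits in window $(i,j)$ with $l\in\cL$ and
$1\le j'\le n$. The sum of the corresponding $\bar V_l$ is at most
$\bar\tau_{ij}$. If $i\in\cL$ and $j\le n$, it is even at most
$\bar\tau_i-s\le(1-\delta)\bar\tau_i$. For fixed $i$ the windows are disjoint and
contain no visit to $Q_i$. Hence, for all $i$,
\begin{equation}\label{eq:path1}
\sum_{j=1}^{n+1}\big(\pm\Delta_{ij}-2|\zeta|\bar\tau_{ij}\big)^+\le D^\zeta+Z^\zeta_i ,
\end{equation}
and, for $i\in\cL$,
\begin{equation}\label{eq:path2}
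I^\zeta_i:=\sum_{j=1}^n\big(\pm t\Delta_{ij}-|\zeta|\bar\tau_i\big)^+
\le D^\zeta-D^\zeta_i+Z^\zeta_i .
\end{equation}

If $0<\bar\tau\le T$ and $\tau=\bar\tau+\Delta\ge0$, then
\[
\frac{\Delta^2}{\tau+\bar\tau}\le\min\Big\{|\Delta|,\frac{\Delta^2}{\bar\tau}\Big\}
\le B\Big(1+\sum_{r=0}^R\zeta_r\big(|\Delta|-2\zeta_r\bar\tau\big)^+\Big).
\]
Indeed, if $|\Delta|\le4\zeta_R\bar\tau$, then $\Delta^2/\bar\tau\le16$. Otherwise
take the least $r$ with $|\Delta|>4\zeta_r\bar\tau$. The $r$-th term is at least
$\zeta_r|\Delta|/2$. This equals $\delta|\Delta|/4$ if $r=0$, and it is at least
$\Delta^2/(16\bar\tau)$ if $r\ge1$. With~\eqref{eq:path1} and $\Lambda\le K$ we obtain
\begin{equation}\label{eq:chi}
\chi\le B\Big(n+\sum_{\zeta\in\cZ}|\zeta|D^\zeta+\sum_i\lambda_iZ_i\Big).
\end{equation}

\emph{Step 2: the terms $D^\zeta$.} Fix $\zeta$. Put $u=\delta^2/2$ and
$z_i=1/(1-ub_i)$. Then $z_i\le1/(1-\delta/2)$,
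$\lambda_i(z_i-1)=u\rho_iz_i$ and $\psi_i(z_i)=u-u\rho_iz_i$. Consider
\[
\prod_{i\in\cL}z_i^{(\pm(X_i-X^\zeta_i))^+}
\exp\Big(uD^\zeta_i-u\rho_iz_i\big(I^\zeta_i+D^\zeta_i\big)\Big),
\]
where $X_i,X^\zeta_i$ are the numbers left by the latest visit to $Q_i$, and
$D_i^\zeta,I_i^\zeta$ are summed only over the visits made so far. This product
starts at $1$, because $X^\zeta_{i0}$ is nondecreasing in $\zeta$.

We claim that it is a supermartingale along the visits. The arrivals in window
$(i,j)$ raise the exponent of $z_i$ by at most a Poisson variable with mean
$\lambda_i(\pm t\Delta_{ij}-|\zeta|\bar\tau_i)^+$. The increment of $I^\zeta_i$
compensates for this. If the exponent is positive at the beginning of the visit,
we apply~\eqref{eq:mart}. If it is zero, then by monotonicity it stays zero and
$D^\zeta_i$ does not change. This proves the claim.

Now use~\eqref{eq:path2} and
$\sum_{i\in\cL}\rho_iz_i\le(1-\delta)/(1-\delta/2)\le1-\delta/2$. We get
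\[
\E_te^{\Xi^\zeta}\le1,\qquad\text{where}\quad
\Xi^\zeta=\tfrac12u\delta D^\zeta-2u\sum_{i\in\cL}\rho_iZ^\zeta_i .
\]
Put $\Xi=\sum_\zeta|\zeta|\Xi^\zeta$. Since $\sum_\zeta|\zeta|\le1$, convexity gives
$\E_te^\Xi\le1$. Moreover,~\eqref{eq:chi} becomes
\begin{equation}\label{eq:chi2}
\chi\le B\Big(n+\Xi^++\sum_i\lambda_iZ_i\Big).
\end{equation}

\emph{Step 3: the terms $Z_i$.} Fix $i$. The variables $\xi^\zeta_{ij}$ involve
only the isolated queues, the timers of the autonomous queues and the switch-over
times. Each duration belongs to at most one window $(i,j)$, and the nominal
durations in that window add up to at most $\bar\tau_{ij}$. So
Lemma~\ref{lem:iso}(iii), \eqref{eq:switch} and independence give, for small
$\theta_j=\sum_\zeta|\theta_{j\zeta}|$,
\begin{equation}\label{eq:xi}
\log\E\exp\Big(\sum_{j,\zeta}\theta_{j\zeta}\xi^\zeta_{ij}\Big)
\le B\sum_j\bar\tau_{ij}\theta_j^2 .
\end{equation}
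For $\eta_1>0$ we have
\[
e^{\eta_1Z_i}\le\sum_{\mathcal S_1,\ldots,\mathcal S_{n+1}\subseteq\cZ}
\exp\Big(\eta_1\sum_j\sum_{\zeta\in\mathcal S_j}
\big(\zeta\xi^\zeta_{ij}-\delta\zeta^2\bar\tau_{ij}\big)\Big).
\]
The levels are dyadic, so
$(\sum_{\zeta\in\mathcal S}|\zeta|)^2\le16\sum_{\zeta\in\mathcal S}\zeta^2$ for
every $\mathcal S\subseteq\cZ$. For a small $\eta_1$, \eqref{eq:xi} therefore gives
\[
\E e^{\eta_1Z_i}\le\prod_{j=1}^{n+1}\prod_{\zeta\in\cZ}
\Big(1+e^{-\eta_1\delta\zeta^2\bar\tau_{ij}/2}\Big).
\]
For $j\le n$ we have $\zeta_r^2\bar\tau_{ij}\ge4^{R-r}/B$, so the inner product is
at most $B$. For $j=n+1$ it is at most $4^{R+1}\le BM$. Thus
$\E e^{\eta_1Z_i}\le B^nM$.

The lemma now follows from~\eqref{eq:chi2}, $\E_te^{\Xi^+}\le2$, $\Lambda\le K$ and
the convexity of the exponential function.
\end{proof}

\section{Matrix-product solution}
\label{sec:mp}

\subsection{Extrapolation from independent queues}

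For complex $t$, define the entire function
\[
L_t=\prod_{i,j}\Big(1+\frac{t\Delta_{ij}}{\bar\tau_{ij}}\Big)^{a_{ij}}
e^{-t\lambda_i\Delta_{ij}} .
\]
For $t\in[0,1]$ this is the likelihood ratio of system $t$ with respect to system
$0$. Let $y=\min\{\eta,1\}/4$, and let $\Omega$ be the set of complex numbers at
distance less than $y$ from $[0,1]$.

\begin{lemma}\label{lem:complex}
$\E_0|L_t|\le B^nM$ for all $t\in\Omega$.
\end{lemma}

\begin{proof}
Choose $t_0\in[y,1-y]$ with $|t-t_0|\le2y$. Then
$\sigma_{ij}(t_0)\ge y(\tau_{ij}+\bar\tau_{ij})>0$, and
$\E_0|L_t|=\E_{t_0}\prod_{i,j}|r_{ij}|$, where
\[
r_{ij}=\Big(\frac{\sigma_{ij}(t)}{\sigma_{ij}(t_0)}\Big)^{a_{ij}}
e^{-\lambda_i(\sigma_{ij}(t)-\sigma_{ij}(t_0))}.
\]
In system $t_0$, given everything drawn before $a_{ij}$, the Poisson p.g.f.\ shows
that $|r_{ij}|^2$ has mean $e^{q_{ij}}$, where
\[
q_{ij}=\frac{\lambda_i|\sigma_{ij}(t)-\sigma_{ij}(t_0)|^2}{\sigma_{ij}(t_0)}
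\le\frac{4y\lambda_i\Delta_{ij}^2}{\tau_{ij}+\bar\tau_{ij}} .
\]
So $\prod|r_{ij}|^2e^{-q_{ij}}$ has mean one. The Cauchy--Schwarz inequality gives
$\E_0|L_t|\le(\E_{t_0}e^{4y\chi})^{1/2}$, and Lemma~\ref{lem:chi} applies.
\end{proof}

Write $[t^r]$ for the coefficient of $t^r$, and define
\[
F_r(\bx)=\E_0\big[\ind_{\{{\bf N}=\bx\}}\,[t^r]L_t\big].
\]
Let $|f|\le1$. By Lemma~\ref{lem:complex}, Cauchy's formula and Fubini's theorem,
the function $F^f(t)=\E_0[L_tf({\bf N})]$ is analytic on $\Omega$ and bounded there
by $B^nM$. Its Taylor coefficients at $0$ are $\sum_\bx f(\bx)F_r(\bx)$, and
$F^f(1)=\mu_0P^nf$.

Following Barvinok~\cite[Sec.~2.2]{barvinok}, we map a disc into $\Omega$. For
$0<p<1$ and $|w|\le1$, the number $-\log(1-pw)$ has real part in
$[-\log2,-\log(1-p)]$ and imaginary part in $[-\pi/2,\pi/2]$. Take a rational $p$
close to $1$, and then a large $m_*$. The polynomial
\[
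\phi(w)=\sum_{m=1}^{m_*}\frac{(pw)^m}{m}\bigg/\sum_{m=1}^{m_*}\frac{p^m}{m}
\]
then maps the closed unit disc into $\Omega$. By compactness, it also maps a closed
disc of some radius $\varrho>1$ into $\Omega$. Both $\phi$ and $\varrho$ depend only
on $K$, and $\phi(0)=0$, $\phi(1)=1$. Put
\[
\kappa_r=\sum_{m=0}^d[w^m]\,\phi(w)^r\in[0,1].
\]
The Taylor polynomial of degree $d$ of $F^f\circ\phi$, evaluated at $w=1$, equals
$\sum_\bx f(\bx)\sum_{r\le d}\kappa_rF_r(\bx)$. Bound the remainder by Cauchy's
estimate, take the supremum over $f$, and use~\eqref{eq:mu0}. This gives
\begin{equation}\label{eq:error}
\Big\|\pi-\sum_{r=0}^d\kappa_rF_r\Big\|_1\le BMe^{-\gamma n}+B^nM\varrho^{-d}.
\end{equation}
We choose first $n$ and then $d\ge n$, both of order $\log(2M/\eps)$, such that the
right side is at most $\eps/2$.

\subsection{The matrices}

We now write $\sum_r\kappa_rF_r$ as a matrix product. For a fixed queue $Q_i$,
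define the following matrices, indexed by $\{0,1,\ldots\}$. The matrix ${\bf G}$ is
the generator of the arrival process, with
${\bf G}(a,a+1)=-{\bf G}(a,a)=\lambda_i$. The matrices
\[
{\bf V}_p(a,x)=\E\big[(V(a)-\bar V_i)^p;\ X(a)=x\big],\qquad p=0,1,\ldots,
\]
describe a visit. They involve only the single-queue version of the absorbing
Markov chain of~\cite{source}.

Introduce commuting indeterminates $\partial_{ij}$, $1\le j\le n+1$, and from now
on treat $\tilde V_{ij}$ and $\tilde C_{ij}$, $1\le j\le n$, as indeterminates too.
These are the $3n+1$ \emph{variables of $Q_i$}. For an omitted window we put
$\partial_{ij}=0$. For each $x\ge0$, define a linear functional on the polynomials
in these variables by
\begin{multline}\label{eq:local}
\Big\langle\partial_{i,n+1}^{m_{n+1}}\prod_{j=1}^n
\partial_{ij}^{m_j}\tilde V_{ij}^{p_j}\tilde C_{ij}^{q_j}\Big\rangle_{i,x}
=\prod_{j=1}^n\E\big[(C^i-c^i)^{q_j}\big]\\
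\times\Big(\nu_i\prod_{j=1}^n\big({\bf G}^{m_j}e^{\bar\tau_i{\bf G}}{\bf V}_{p_j}\big)\,
{\bf G}^{m_{n+1}}e^{\bar\tau_i'{\bf G}}\Big)(x).
\end{multline}
Let $\langle\cdot\rangle_\bx$ be the tensor product of the functionals
$\langle\cdot\rangle_{i,x_i}$. Then
\begin{equation}\label{eq:Fr}
F_r(\bx)=\frac1{r!}\Big\langle\Big(\sum_{i,j}\Delta_{ij}\partial_{ij}\Big)^r\Big\rangle_\bx .
\end{equation}
To see this, let $\wp_i(a;\sigma)=e^{-\lambda_i\sigma}(\lambda_i\sigma)^a/a!$, and
let $\wp_i^{(m)}$ be its $m$-th derivative in $\sigma$. We have
$L_t=\prod_{i,j}\wp_i(a_{ij};\bar\tau_{ij}+t\Delta_{ij})/\wp_i(a_{ij};\bar\tau_{ij})$.
So $r!\,[t^r]L_t$ is obtained by expanding $(\sum\Delta_{ij}\partial_{ij})^r$ and
replacing $\partial_{ij}^m$ by
$\wp_i^{(m)}(a_{ij};\bar\tau_{ij})/\wp_i(a_{ij};\bar\tau_{ij})$. The queues are
independent in system $0$, so the expectation of each monomial factorizes over the
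queues. The factor of $Q_i$ is~\eqref{eq:local}, because
$\wp_i^{(m)}(a;\sigma)=({\bf G}^me^{\sigma{\bf G}})(x,x+a)$.

The queues interact only through $2n$ running sums. Indeed, put
\begin{gather*}
{\bf p}_i=(U_{i1},\ldots,U_{in},\ \partial_{i2},\ldots,\partial_{i,n+1}),\qquad
{\bf r}_i=(\partial_{i1},\ldots,\partial_{in},\ U_{i1},\ldots,U_{in}),\\
h_i=\sum_{j=1}^n\tilde C_{ij}\partial_{i,j+1}.
\end{gather*}
These expressions contain only variables of $Q_i$. By~\eqref{eq:Delta},
\begin{equation}\label{eq:bilinear}
\sum_{i,j}\Delta_{ij}\partial_{ij}=\sum_ih_i+\sum_{l<i}{\bf p}_l\cdot{\bf r}_i .
\end{equation}

Let $\mathcal P$ be the space of real polynomials of total degree at most $d$ in
the $2n+1$ variables $(w_0,{\bf w})$, where ${\bf w}=(w_1,\ldots,w_{2n})$. Define
\begin{equation}\label{eq:A}
\big(\bA_i(x)f\big)(w_0,{\bf w})=
\big\langle f(w_0+h_i+{\bf w}\cdot{\bf r}_i,\ {\bf w}+{\bf p}_i)\big\rangle_{i,x}.
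\end{equation}
The substitution is affine in $(w_0,{\bf w})$, so $\bA_i(x)$ maps $\mathcal P$ into
itself. In the monomial basis it is a matrix of order
\[
\binom{2n+1+d}{d}\le2^{2n+1+d}\le(2M/\eps)^B .
\]
Let $\mathbf v$ be the polynomial $\sum_{r\le d}\kappa_rw_0^r/r!$, and let
$\mathbf u$ be evaluation at the origin. If we apply the substitutions
in~\eqref{eq:A} to the origin, for $i=1,\ldots,M$ in turn, then the first
coordinate becomes~\eqref{eq:bilinear}. Hence~\eqref{eq:Fr} gives the exact
identity
\begin{equation}\label{eq:exact}
\mathbf u\,\bA_1(x_1)\cdots\bA_M(x_M)\,\mathbf v=\sum_{r=0}^d\kappa_rF_r(\bx).
\end{equation}

\subsection{Truncation and running time}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:error} and~\eqref{eq:exact}, it remains to truncate and compute the
matrices $\bA_i(x)$ with an additional error of at most $\eps/2$.

\emph{Size of the entries.} Apply the substitution in~\eqref{eq:A} to a basis
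monomial. The result is a polynomial of degree at most $2d$ in $5n+2$ variables. It
has at most $2^{5n+2+2d}$ terms, and its coefficients are nonnegative integers with
sum at most $(Bn)^d$. It can thus be expanded in time polynomial in $M/\eps$.

Consider~\eqref{eq:local} for a monomial of degree at most $2d$. We use two norms
on row vectors: the $\ell_1$ norm, and the $\ell_1$ norm with weight $e^{u_0x}$. In
both norms, $\nu_i$, ${\bf G}$, $e^{\bar\tau_i{\bf G}}$ and
$e^{\bar\tau_i'{\bf G}}$ are bounded by $B$. The matrix ${\bf V}_p$ is bounded by
$(B(p+1))^{p+1}$, because $V(a)\le\Gamma$, $X(a)\le a+A(\Gamma)$ and
$\bar V_i\le B$. The $p$-th central moment of $C^i$ obeys the same bound. There are
$O(d)$ factors in~\eqref{eq:local}, and the product of their bounds is at most
$e^{Bd^2}$. Consequently, in the column-sum norm,
\[
\sum_x\|\bA_i(x)\|\le e^{Bd^2}.
\]

\emph{Required precision.} Suppose that every $\bA_i$ is replaced by $\hat\bA_i$
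with $\sum_x\|\bA_i(x)-\hat\bA_i(x)\|\le\eps'\le1$. Then~\eqref{eq:exact} changes by
at most $M\eps'e^{BMd^2}$ in $\ell_1$. So it suffices to compute the
vectors~\eqref{eq:local} with $\ell_1$ error $2^{-b}$, where $b=O(Md^2)$. Restricting
all vectors and matrices in~\eqref{eq:local} to $\{0,\ldots,L\}$ causes an $\ell_1$
error of at most $e^{Bd^2}e^{-u_0L}$, by the weighted bounds and a telescoping sum.
Hence $L=O(Md^2)$ is enough.

\emph{The single-queue quantities.} Each of the following can be computed to $O(b)$
bits in polynomial time.
\begin{itemize}
\item The entries of $e^{\sigma{\bf G}}$ are Poisson probabilities with a bounded
rational mean. The moments of $C^i$ are available by hypothesis.
\item The events of a visit occur at a fixed rational total rate in $[1/K,3K]$. The
number of events in a visit has a geometric tail, uniformly in $a$. The probability
that the visit ends at the $m$-th event and leaves $x$ jobs follows from a
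recursion over $m$, which tracks the queue length and, for a $k_i$-limited queue,
the number of services. Given the types of the events, the duration is Erlang with
$m$ phases and has rational moments. So polynomially many values of $m$ give
${\bf V}_p$.
\item By Lemma~\ref{lem:iso}(i), $\nu_i$ is approximated by
$\delta_0(e^{\bar\tau_i{\bf G}}{\bf V}_0)^j$ with error $Bq^j$, so $j=O(b)$ suffices.
By~\eqref{eq:killed} the weighted norms of these iterates are bounded. So
truncation at $L$ adds an error of at most $jBe^{-u_0L}$.
\end{itemize}
The $\kappa_r$ are rational and are found from the powers of $\phi$. This
proves~\eqref{eq:main} and the bound on the running time.

For the end of a visit to $Q_M$, leave out the last switch-over of cycle $n$. That
is, put $\tilde C_{Mn}=0$ and subtract $c^M$ from every $\bar\tau_{i,n+1}$, keeping
$\mu_0$ as it is. Lemmas~\ref{lem:chi} and~\ref{lem:complex} and the construction
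above apply with this change. In system $1$, the vector ${\bf N}$ now has law
$\mu_0P^{n-1}P'$, where $P'$ is the transition matrix of a cycle without its last
switch-over. By~\eqref{eq:mu0} this law is within $BMe^{-\gamma(n-1)}$ of the
required law $\pi P'$.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:conc}

Under Assumption~\ref{ass}, the absence of the branching property does not force an
exponential cost in the number of queues. The iteration of~\cite{source} needs only
logarithmically many cycles. Its limit can be assembled, to any prescribed
accuracy, from the matrices~\eqref{eq:A}. Each of these is computed from one queue,
the nominal times $\bar\tau_i$ and $\bar\tau_i'$, and the first $O(\log(M/\eps))$
moments of one switch-over time.

Theorem~\ref{thm:main} is an approximation result and does not give a closed form.
The matrix entries may be negative. The exponent in the running time depends on
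$K$, and the value that our estimates give is very large, so we make no claim about
practical speed. The proofs use exponential service times and timers, and they do
not cover the tandem model of~\cite{source} or the extensions
in~\cite{batch,transient}. It would be interesting to treat those models, and to
decide whether the order of the matrices can be made independent of $M$.

\end{document}
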